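# TESTING FOURIER SPARSITY WITH A LINEAR NUMBER OF QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $O(s)+(1/\epsilon)^{1+o(1)}$ adaptive queries suffice to test whether a Boolean function has at most $s$ nonzero Fourier coefficients or is $\epsilon$-far from every such Boolean function. In particular $O(s)$ queries suffice, with no logarithmic factor, for all $\epsilon\ge s^{-0.99}$. We prove that the linear bound is optimal for a polynomial range of $\epsilon$. We also prove that it fails at $\epsilon=\Theta(1/s)$, where $\Omega(s\log s)$ queries can be necessary.

The main technical ingredients are a container theorem for sparse Boolean spectra and a method for decoding a Boolean function when most of its Fourier coefficients are known up to sign.

**Key words.** property testing, Fourier sparsity, membership queries, sparse recovery

**AMS subject classifications.** 68Q17, 68Q32, 06E30, 42C10

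## 1. Introduction.

Many algorithms for Boolean functions assume a short Fourier expansion, and it is natural to ask how cheaply this assumption can be checked. Gopalan, O'Donnell, Servedio, Shpilka and Wimmer [GOS+11] showed that the number of queries need not depend on the number of variables. In this paper we bring that number down to a constant per Fourier coefficient.

### 1.1. Fourier sparsity and earlier bounds.

Write $f:\mathbb F_2^n\to\{-1,1\}$ as $\sum_\alpha\hat f(\alpha)\chi_\alpha$, where $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$. We call $f$ *$s$-sparse* if $\mathrm{Spec}(f)=\{\alpha:\hat f(\alpha)\ne0\}$ has at most $s$ elements. Let $\mathrm{dist}(f,g)=\Pr_x[f(x)\neq g(x)]$. An *$\epsilon$-tester* must accept $s$-sparse functions, and reject functions at distance at least $\epsilon$ from all $s$-sparse Boolean functions, each with probability at least $2/3$.

The tester of [GOS+11] makes $O(s^{14}\log s+\epsilon^{-2}s^6\log s)$ queries, and the same paper proves a lower bound of $\Omega(\sqrt s)$. For constant $\epsilon$, Ghosh, Maitra and Roy [GMR26] report the improved bounds $\tilde O(s^4)$ and $\Omega(s)$. Nearly linear bounds are known for a different problem, estimating the $\ell_2$ distance to *real-valued* sparse functions [YZ19, GR25]. A test for that problem does not certify that a nearby sparse function is Boolean.

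### 1.2. Our results and techniques.

**1.2.1. Testing sparsity.** Our main result is the following.

THEOREM 1.1. **[Testing $s$-sparsity]** *For all $s\ge1$ and $0<\epsilon\le1$ there is an adaptive $\epsilon$-tester for $s$-sparsity with query complexity*
$$O(s)+\epsilon^{-1}\,2^{O((\log\log(4/\epsilon))^4)}.$$
*In particular, for each fixed $\gamma>0$ it makes $O(s)$ queries whenever $\epsilon\ge s^{-1+\gamma}$.*

Unlike the tester of [GOS+11], ours is adaptive and uses exhaustive search. We make no claim about its running time.

**1.2.2. Learning.** The tester restricts $f$ to two small random subspaces and learns both restrictions. Compressed sensing on $m$ variables would use $O(sm)$ queries [CP11]. For Boolean functions, a very small error lets us remove the factor $m$.

THEOREM 1.2. **[Learning with linearly many queries]** *Let $m\ge\max(2,\log s)$. With $O(s)$ queries to an $s$-sparse Boolean function $f$ on $\mathbb F_2^m$ one can find, with probability $0.99$, a Boolean function within distance $2^{O(\log^2m)}/s$ of $f$.*

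We start from the Fourier hashing of [FGKP06, GOS+11]. Restrictions of $f$ to parallel cosets have the same Fourier magnitudes, except at hash collisions. We use this to repair a rough hypothesis on a new coset.

If the Fourier coefficients of the error do not have Gaussian moments, a low-degree polynomial in a small sample points to many of the errors. If they do have Gaussian moments, they cannot be confined to two values, so the error is concentrated on a set not much larger than the set of collisions. We then interpolate on that set, paying for each collision only once.

**1.2.3. Lower bounds.**

THEOREM 1.3. *There is a constant $c>0$ such that the following hold for adaptive testers with two-sided error.*

1. *For $s=4^k-1$ and $\epsilon\le c/\sqrt{s\log s}$, testing $s$-sparsity requires $\Omega(s)$ queries.*
2. *For $s=2^{k+2}-6$ and $\epsilon\le1/(3s)$, it requires $\Omega(s\log s)$ queries.*

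Thus for $s=4^k-1$ the query complexity is $\Theta(s)$ throughout $s^{-1+\gamma}\le\epsilon\le c/\sqrt{s\log s}$. Part 2 rules out a general bound of $O(s+1/\epsilon)$. For constant $\epsilon$, Theorem 1.1 matches the lower bound stated in [GMR26], which we neither use nor reprove.

**Organization of the paper.** Section 2 gives preliminaries and Section 3 structural results. Section 4 contains the decoder, Section 5 the learner, and Section 6 the tester. The lower bounds are in Section 7.

## 2. Preliminaries.

Logarithms are base 2, and $C$ denotes a large absolute constant that may change between uses. Norms $\|\cdot\|_q$ are taken with respect to the uniform probability measure. We write $\mathrm{wt}(\mathcal A)=\sum_{\alpha\in\mathcal A}\hat f(\alpha)^2$. For Boolean $f$ and real $w$ we have $\mathrm{dist}(f,\mathrm{sgn}\,w)\le\|f-w\|_2^2$. An algorithm that exceeds its stated query budget is halted, and this counts as a failure.

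### 2.1. Restrictions and hashing.

Given $v_1,\dots,v_j\in\mathbb F_2^n$, put $Vx=\sum_ix_iv_i$ and $\pi(\alpha)=(\langle\alpha,v_i\rangle)_{i\le j}$. The fibers of $\pi$ are called *buckets*. Define $f_e(x)=f(e+Vx)$ for $x\in\mathbb F_2^j$. Then
$$\hat f_e(\beta)=\sum_{\pi(\alpha)=\beta}\hat f(\alpha)\chi_\alpha(e),\tag{2.1}$$
so $f_e$ is $s$-sparse if $f$ is. If the $v_i$ are independent and uniform, each fixed $\alpha\ne0$ has $\pi(\alpha)=0$ with probability $2^{-j}$.

### 2.2. Polynomials of sketches.

Let $N=2^j\ge2$. For a *vector* $u:\mathbb F_2^j\to\mathbb R$ we use counting norms $|u|_q$. Set
$$\tilde u(\alpha)=\sum_xu(x)\chi_\alpha(x),\qquad\Phi^\vee(x)=\mathbf E_\alpha[\Phi(\alpha)\chi_\alpha(x)].$$
These transforms are mutually inverse. Moreover $|\Phi^\vee|_2=\|\Phi\|_2$ and $(\Phi\tilde u)^\vee(x)=\sum_au(a)\Phi^\vee(x+a)$.

DEFINITION 2.1. *Fix $M$ with $|u|_1\le\sqrt M$, and let $0<p\le1$. A* $p$-sketch *of $u$ rounds each coordinate, independently and without bias, to an adjacent multiple of $1/(p\sqrt M)$.*

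The coordinate variances of a $p$-sketch sum to at most $|u|_1/(p\sqrt M)\le1/p$.

FACT 2.2. *If $X$ is a sum of independent mean-zero variables bounded by $\tau$ in absolute value, then $\Pr[X\ge-2\tau]\ge1/16$.*

*Proof.* Let $\sigma^2=\mathbf EX^2$. If $\sigma\le\tau$, use Chebyshev's inequality. Otherwise $\mathbf EX^4\le4\sigma^4$, so $\mathbf E|X|\ge\sigma/2$ by Hölder's inequality. Hence $\sigma/4\le\mathbf E\max(X,0)\le\sigma\Pr[X>0]^{1/2}$. □

Let $\psi=(\psi_\alpha)$ be a family of real polynomials of degree at most 8. We write $\psi(H)$ for the function $\alpha\mapsto\psi_\alpha(H(\alpha))$. Let $\Psi_\alpha$ be the symmetric multilinear polynomial in eight variables with $\Psi_\alpha(y,\dots,y)=\psi_\alpha(y)$. Given independent $p$-sketches $u_1,\dots,u_8$ of $u$, the *estimator* for $\psi$ is the vector $Y=\Psi(\tilde u_1,\dots,\tilde u_8)^\vee$.

LEMMA 2.3. *Suppose that $\|\psi^{(k)}(\tilde u)\|_2\le\Gamma$ for $0\le k\le8$ and that $|\psi'(\tilde u)^\vee|_\infty\le b$. Put $F=\psi(\tilde u)^\vee$ and $\omega=C\Gamma p^{-5}\sqrt{(\log N)/M}$. Then:*

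1. *$\mathbf E|Y|_2^2=O(\Gamma^2p^{-8})$.*
2. *For $0<\gamma<1$, we have $|Y-F|_\infty\le\omega/\gamma$ with probability at least $1-\gamma$.*
3. *For each $x$, with probability at least an absolute constant $c_0>0$,*
$$|Y(x)|\ge|F(x)|-O(b+\omega)/(p\sqrt M).$$

*Proof.* Put $\xi_i=\tilde u_i-\tilde u$ and $\xi_I=\prod_{i\in I}\xi_i$. Taylor expansion gives
$$\Psi(\tilde u_1,\dots,\tilde u_8)=\sum_{I\subseteq[8]}\frac{(8-|I|)!}{8!}\,\psi^{(|I|)}(\tilde u)\,\xi_I.\tag{2.2}$$
By independence $\mathbf E\,\xi_I(\alpha)^2\le p^{-|I|}$, which proves Part 1.

Fix $k$ and $I\ne\emptyset$. Let $i=\max I$ and $P=\psi^{(k)}(\tilde u)\xi_{I\setminus\{i\}}$. Then $P$ is independent of $u_i$, and
$$(P\xi_i)^\vee(x)=\sum_a(u_i(a)-u(a))P^\vee(x+a).\tag{2.3}$$
Markov's inequality bounds $\|P\|_2$ by $O(\Gamma p^{-7/2}\gamma^{-1/2})$. Hoeffding's inequality bounds (2.3), for all $x$, by $O(\|P\|_2\sqrt{\log(N/\gamma)}/(p\sqrt M))$. So with probability $1-\gamma$,
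$$|(\psi^{(k)}(\tilde u)\xi_I)^\vee|_\infty\le2^{-8}\omega/\gamma\quad\text{for all $k$ and all $I\ne\emptyset$.}\tag{2.4}$$
This proves Part 2.

For Part 3, assume by symmetry that $F(x)\ge0$, and take $\gamma=16^{-8}/2$. Grouping (2.2) by $\max I$ gives $Y=F+\sum_i(P_i\xi_i)^\vee$, where $P_i$ depends only on $u_1,\dots,u_{i-1}$. Call $i$ *controlled* if $|P_i^\vee|_\infty\le b+\omega/\gamma$. Since $P_i$ is $\psi'(\tilde u)/8$ plus terms of the form in (2.4), all $i$ are controlled with probability $1-\gamma$.

Consider the event that $i$ is uncontrolled or $(P_i\xi_i)^\vee(x)\ge-2(b+\omega/\gamma)/(p\sqrt M)$. By (2.3) and Fact 2.2, it has probability at least $1/16$ given the earlier sketches. Thus with probability at least $16^{-8}-\gamma$, all eight events occur and all $i$ are controlled. □

## 3. Structural theorems about $s$-sparse functions.

We begin with a weak form of a counting theorem of Haviv and Regev [HR16].

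LEMMA 3.1. *At most $2^{O(\delta sm^2)}$ $s$-sparse Boolean functions lie within distance $\delta$ of a given Boolean function on $\mathbb F_2^m$.*

*Proof.* Fix one of them, $g$. Any other one, $f$, gives a nonzero $\{0,\pm1\}$-valued function $h=(f-g)/2$. By Cauchy–Schwarz, $1\le\sum_\alpha|\hat h(\alpha)|\le\sqrt{4\delta s}$. Hence $h/\sqrt{4\delta s}$ is a convex combination of signed characters and $0$. By Hoeffding's inequality, some average of $O(\delta sm)$ of these, multiplied by $\sqrt{4\delta s}$, is everywhere within $1/3$ of $h$. This average determines $h$. □

The next theorem removes the dependence on $m$. Its proof applies a multilinear polynomial to independent sparse approximations of $f$. Ye [Ye26] uses this idea to cover the whole spectrum by a quasipolynomial-size set. We use Lemma 2.3(3) to obtain sets of linear size.

THEOREM 3.2. **[Container Theorem.]** *Let $0<\delta\le1/2$ and $s\ge(m/\delta)^C$. There is a family $\mathcal F$ of at most $2^{\delta s}$ subsets of $\mathbb F_2^m$, each of size at most $s\delta^{-C}$, such that every $s$-sparse Boolean $f$ has $\mathrm{wt}(\mathcal L^c)\le\delta$ for some $\mathcal L\in\mathcal F$.*

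*Proof.* We describe a suitable $\mathcal L$ using $\delta s$ bits. Apply Lemma 2.3 with $u=\hat f$, $M=s$ and $\psi(y)=(3y-y^3)/2$. Here $\tilde u=f$, $\psi(f)=f$ and $\psi'(f)=0$. Thus $F=\hat f$, $b=0$ and $\Gamma=3$.

We use levels $i=a,\dots,z$, where $a\le z$ are sufficiently large constant multiples of $\log(1/\delta)$ and $\log(m/\delta)$, rounded up. At level $i$ take $O(i)$ independent estimators with $p=2^{-i}$. Let $\mathcal L_i$ be the set where at least one of them has magnitude at least $2^{-i}/(2\sqrt s)$.

The assumption on $s$ makes the loss in Lemma 2.3(3) at most $2^{-i}/(2\sqrt s)$. So each $\alpha$ with $|\hat f(\alpha)|\ge2^{-i}/\sqrt s$ is missed with probability at most $8^{-i}$. The other coefficients have total weight at most $4^{-i}$. By Markov's inequality and Lemma 2.3(1), except with probability $2\cdot2^{-i}$,
$$\mathrm{wt}(\mathcal L_i^c)\le2\cdot4^{-i}\quad\text{and}\quad|\mathcal L_i|\le2^{O(i)}s.\tag{3.1}$$

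View a level-$i$ sketch as a multiset of signed frequencies, which we call tokens. The expected multiplicity of $\alpha$ is $2^{-i}\sqrt s\,|\hat f(\alpha)|$, so the expected number of tokens is at most $2^{-i}s$. For $j>i$, given an $\mathcal L_j$ satisfying (3.1), the expected number outside $\mathcal L_j$ is at most $2\cdot2^{-i-j}s$ by Cauchy–Schwarz. Hence the following hold together, except with probability $O(\sum_{i\ge a}i2^{-i/2})<1$:

- (3.1) holds at every level;
- each level-$i$ sketch has at most $2^{-i/2}s$ tokens;
- at most $2^{-j/2}s$ of them lie outside $\mathcal L_j$, for each $j>i$.

Fix such an outcome, and describe the sketches from level $z$ downward. Put a token of a level-$i$ sketch in group $j$ for the least $j\in[i,z-1]$ such that it lies in $\mathcal L_{j+1}$. If there is no such $j$, put it in group $z$. Group $j$ has at most $2^{-j/2}s$ tokens.

For $j<z$, group $j$ is a multiset from an already described set of size $2^{O(j)}s$, so it costs $O(j2^{-j/2}s)$ bits. Group $z$ costs $O(m2^{-z/2}s)$ bits. The total over all sketches is $O(a^22^{-a/2}+z^2m2^{-z/2})s\le\delta s$. Take $\mathcal L=\mathcal L_a$. □

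The soundness proof will build a sparse Boolean function out of sign changes that preserve Booleanity.

DEFINITION 3.3. *For Boolean $g$ with spectrum $T$, let $\mathcal C_g$ be the subspace of all $\sigma\in\mathbb F_2^T$ such that $\sigma_{\beta_1}+\sigma_{\beta_2}=\sigma_{\beta_3}+\sigma_{\beta_4}$ whenever $\beta_1+\beta_2=\beta_3+\beta_4$. For $\sigma\in\mathbb F_2^T$ put*
$$g^\sigma=\sum_{\beta\in T}(-1)^{\sigma_\beta}\hat g(\beta)\chi_\beta,\qquad\|\sigma\|_g=\sum_{\sigma_\beta=1}\hat g(\beta)^2.$$

If $\sigma\in\mathcal C_g$, the Fourier coefficients of $(g^\sigma)^2$ agree up to sign with those of $g^2=1$, so $g^\sigma$ is Boolean. By Parseval's identity, $\mathrm{dist}(g^\sigma,g^{\sigma'})=\|\sigma+\sigma'\|_g$ for $\sigma,\sigma'\in\mathcal C_g$.

LEMMA 3.4. *Let $g$ be an $s$-sparse Boolean function on $\mathbb F_2^m$. Let $\lambda:\mathbb F_2^n\to\mathbb F_2^T$ be linear, with every $\lambda(e)$ within $\delta$ of $\mathcal C_g$ in $\|\cdot\|_g$. Then some linear $\tau:\mathbb F_2^n\to\mathcal C_g$ has $\|\lambda(e)+\tau(e)\|_g=O(\delta+\delta^2sm^3)$ for all $e$.*

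*Proof.* We use self-correction, as in [BLR93]. Choose $y(e)$ with $\|y(e)\|_g\le\delta$ and $\lambda(e)+y(e)\in\mathcal C_g$. Let $J=\{\beta:\Pr_e[y(e)_\beta=1]\le1/8\}$. The coordinates outside $J$ have weight at most $8\delta$.

Every vector $y(e)+y(e')+y(e+e')$ lies in $\mathcal D=\{\sigma\in\mathcal C_g:\|\sigma\|_g\le3\delta\}$, and $|\mathcal D|\le2^{O(\delta sm^2)}$ by Lemma 3.1. For $\beta\in J$ and random $e'$, its $\beta$-coordinate equals $y(e)_\beta$ with probability at least $3/4$. So $y(e)|_J$ is a coordinatewise majority of $O(m)$ elements of $\mathcal D$. It therefore takes at most $2^d$ values, where $d=O(\delta sm^3)$.

If $y(e)|_J=y(e')|_J$, then $e+e'$ lies in the subspace $E=\{e:\lambda(e)|_J\in\mathcal C_g|_J\}$. Thus $E$ has codimension at most $d$. On a basis of $E$ choose $\tau(e)\in\mathcal C_g$ agreeing with $\lambda(e)$ on $J$. On the at most $d$ vectors that complete the basis, put $\tau(e)=\lambda(e)+y(e)$. The linear extension has error at most $8\delta+d\delta$. □

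## 4. Decoding from Fourier magnitudes.

In this section $f$ is any Boolean function on a cube with $N$ points.

THEOREM 4.1. *There is a constant $D$ such that the following holds for $\Lambda_0\ge D$. Suppose we are given a Boolean $g$ with $\mathrm{dist}(f,g)\le\Lambda_0^{-D}$, and numbers $r$, $M_0$ and $c(\alpha)$ such that*
$$\sum_{\alpha\notin R}(|\hat f(\alpha)|-c(\alpha))^2\le4M_0/N$$
*for some unknown set $R$ of size at most $r$. Then $O(r+N/\Lambda_0)$ queries suffice to find a function that differs from $f$ at no more than $(M_0+1)(\Lambda_0\log N)^D$ points. The failure probability is $O(1/\Lambda_0)$.*

### 4.1. The algorithm.

We work in rounds. In round $i\ge1$ put $\Lambda=i^2\Lambda_0$. The current hypothesis $g$ will have at most $M=2^{1-i}\Lambda_0^{-D}N$ errors. We stop as soon as $M<(M_0+\log N)\Lambda^{C_0}$, where $C_0$ is a large constant. This happens by round $\log N+2$. For $D$ large in terms of $C_0$, the final error is then as claimed, and every executed round satisfies
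$$(M_0+\log N)\Lambda^{C_0}\le M\le N\Lambda^{-C_0}.\tag{4.1}$$
Exponents hidden in $\Lambda^{O(1)}$ below do not depend on $C_0$. The parameters of a round are
$$\theta=\Lambda^{-4},\quad\kappa=\Lambda^{-160},\quad\rho=\kappa^2\Lambda^{-80}/4,\quad p=\rho\Lambda^{-2},\quad b=p\kappa/\Lambda.$$

Let $u=(f-g)/(2\sqrt M)$ and $H=\tilde u$. Then $|u|_1\le\sqrt M$ and $\|H\|_2\le1$. Both $u$ and $H$ change when we correct errors of $g$, while $M$ stays fixed during the round.

A $q$-sketch of $u$ is obtained by querying each point with probability $q$. For $q=\Lambda^{-O(1)}$ this costs at most $2qN$ queries, except with negligible probability $e^{-qN/3}$.

Define the known numbers $y^\pm_\alpha=N(\pm c(\alpha)-\hat g(\alpha))/(2\sqrt M)$. The hypothesis of the theorem gives
$$\sum_{\alpha\notin R}\min_\pm(H(\alpha)-y_\alpha^\pm)^2\le NM_0/M\le N\Lambda^{-C_0}.\tag{4.2}$$

**Removing large coefficients.** A round begins with one $(1/\Lambda)$-sketch, whose transform we write as $H+\xi$. Later changes to $H$ are known, so $H+\xi$ remains known, with the same $\xi$. Each $\xi(\alpha)$ is a sum of independent mean-zero terms bounded by 1, with total variance at most $\Lambda$. Hence $\mathbf E\,\xi(\alpha)^{16}=O(\Lambda^8)$, and $\|\xi\|_{16}\le\Lambda$ except with probability $O(1/\Lambda)$. We assume this from now on. The set $B=\{\alpha:|H(\alpha)+\xi(\alpha)|\le\Lambda^2\}$ then satisfies
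$$|B^c|\le4N/\Lambda^2,\qquad\|\mathbf 1_BH\|_{16}\le2\Lambda^2.\tag{4.3}$$

**Models.** A *model* is a tuple $\mu=(\mu_1,\dots,\mu_8)$ of real functions of $\alpha$, with norm $\|\mu\|=(\sum_k\|\mu_k\|_2^2)^{1/2}$. It is meant to imitate $Z=(\mathbf 1_BH^k)_{k=1}^8$, which has $\|Z\|\le\Lambda^{17}$. For a polynomial family $\varphi$, let $\varphi[\mu]$ be the function obtained by replacing each $y^k$ with $\mu_k$, where $\mu_0=1$.

Let $B'=\{\alpha\in B:\max_k|\mu_k(\alpha)|\le\Lambda^{18}\}$. For $0\le k\le7$, with $\mu_{-1}=0$, define
$$d_k=\mu_{k+1}-k\mu_{k-1}\mu_2,\qquad\psi^k(y)=\mathbf 1_{B'}\,\mathrm{sgn}(d_k)\,(y^k-k\mu_{k-1}y).$$
The $d_k$ vanish on the moments of a centered Gaussian. The linear term in $\psi^k$ is analogous to the Onsager correction in [DMM09]. It ensures that
$$(\psi^k)'[\mu]=0,\qquad(y\psi^k)[\mu]=\mathbf 1_{B'}|d_k|.\tag{4.4}$$

Across rounds we keep a set $S$ of frequencies and a set $Q$ of queried points, both initially empty. We call $\alpha$

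- *regular* if $\alpha\in B'$ and all $|d_k(\alpha)|\le\sqrt\kappa$;
- *quiet* if it is regular and $\mu_2(\alpha)<\theta/16$;
- *new* if it is regular, not quiet, and not in $S$.

For new $\alpha$, let $X$ be a centered Gaussian of variance $\mu_2(\alpha)$. Let $P_\alpha$ be the positive multiple of $(y-y_\alpha^+)(y-y_\alpha^-)$ with $\mathbf EP_\alpha(X)^2=1$. Its Hermite expansion shows that its coefficients are $O(1/\theta)$. Gaussian hypercontractivity for quadratics gives $\mathbf EP_\alpha(X)^4\le81$. Induction on $k$ gives $|\mu_k(\alpha)-\mathbf EX^k|=O(\Lambda^{54}\sqrt\kappa)$ for $k\le8$. Therefore
$$P^2[\mu]\ge0.9\quad\text{and}\quad P^4[\mu]\le82\quad\text{at every new }\alpha.\tag{4.5}$$

The *tests* of $\mu$ are the polynomial families
$$(\psi^k)',\quad y\psi^k\quad(0\le k\le7),\qquad\mathbf 1_{\rm quiet}\,y^2,\quad\mathbf 1_{\rm new}P^2,\quad\mathbf 1_{\rm new}P^4.$$
They vanish off $B$ and have coefficients at most $\Lambda^{19}$. By (4.3), Lemma 2.3 applies to them, and to each $\psi^k$, with $\Gamma=\Lambda^{40}$. We call $\mu$ *calibrated* if $\|\mu\|\le2\Lambda^{17}$ and each of its tests satisfies $|(\varphi(H)-\varphi[\mu])^\vee|_\infty\le b$. Evaluating at $0$ shows that then $|\mathbf E\varphi(H)-\mathbf E\varphi[\mu]|\le b$.

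Finally, for the current $S$ and $Q$ put
$$a_x=(\chi_\alpha(x)/\sqrt N)_{\alpha\in S},\qquad A=\sum_{x\in Q}a_xa_x^\top,\qquad W=(A+\theta I)^{-1}.$$
Since $\sum_xa_xa_x^\top=I$, the eigenvalues of $A$ lie in $[0,1]$.

> **Algorithm Decode (one round)**
>
> 1. Take the initial $(1/\Lambda)$-sketch.
> 2. Compute a calibrated model for the current $u$.
> 3. If $\mathbf E[\mathbf 1_{B'}|d_k|]<2\kappa$ for all $k$, go to Step 4. Otherwise, for a violating $k$, compute the estimator $Y$ for $\psi^k$ from fresh $p$-sketches. If at most $pN$ points have $|Y(x)|\ge\kappa/(4\sqrt M)$, query them and correct $g$ there. Return to Step 2, or fail after $\Lambda/\rho$ passes.
> 4. Add to $S$ every frequency that is not quiet.
> 5. While some $x\notin Q$ has $a_x^\top Wa_x>\theta^{-1/2}$, query it and add it to $Q$.
> 6. Take a fresh $(1/\Lambda)$-sketch $u'$ and set $z'=W\big(\sum_{x\in Q}u(x)a_x+\theta\sum_xu'(x)a_x\big)$. Replace $g(x)$ by $\mathrm{sgn}(g(x)+2\sqrt M\,a_x^\top z')$.

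### 4.2. Analysis.

Step 2 uses the boosting argument familiar from regularity and multicalibration [TTV09, HKRR18].

LEMMA 4.2. *Step 2 can be carried out with $O(pN)$ queries and failure probability at most $p$.*

*Proof.* Start from $\mu=0$. Use Lemma 2.3(2) to estimate $\varphi(H)^\vee$ uniformly within $b/4$ for each current test. If all estimated discrepancies are at most $3b/4$, stop.

Otherwise we know a test, a point $w$ and a sign with $\pm(\varphi(H)-\varphi[\mu])^\vee(w)>b/2$. The left side is $\langle h,Z-\mu\rangle$, where $h$ is $\pm\chi_w$ times the tuple of nonconstant coefficients of $\varphi$. Here $\|h\|\le\Lambda^{20}$. Adding $(b/2)\Lambda^{-40}h$ to $\mu$ lowers $\|Z-\mu\|^2$ by at least $(b^2/4)\Lambda^{-40}$.

Thus there are $\Lambda^{O(1)}$ updates, and $\|\mu\|\le2\|Z\|$ throughout. Each estimate uses fresh sketches, with rate and failure probability equal to a sufficiently small power $\Lambda^{-O(1)}$. By (4.1) the accuracy is $b/4$ once $C_0$ is large. □

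LEMMA 4.3. *Except with probability $O(1/\Lambda)$, Steps 1–3 use $O(N/\Lambda)$ queries and reach Step 4 with a calibrated model.*

*Proof.* Consider a pass with a calibrated model and a violating $k$, and put $F=\psi^k(H)^\vee$. By (4.4),
$$|(\psi^k)'(H)^\vee|_\infty\le b,\qquad\sum_xu(x)F(x)=\mathbf E[H\psi^k(H)]\ge\kappa.$$
Points with $|F(x)|<\kappa/(2\sqrt M)$ contribute at most $\kappa/2$ to this sum. Since $|F|_2\le\Lambda^{40}$, Cauchy–Schwarz shows that at least $\rho M$ errors of $g$ have $|F(x)|\ge\kappa/(2\sqrt M)$.

By (4.1) we have $\omega\le b$ in Lemma 2.3. So each of these errors passes the threshold of Step 3 with probability at least $c_0$. By Lemma 2.3(1) and (4.1), the expected number of points passing it is at most $M\Lambda^{O(1)}\le c_0pN/2$. Hence the pass corrects at least $c_0\rho M/2$ errors in expectation.

There are at most $M$ errors, so the expected number of such passes is $O(1/\rho)$. The limit $\Lambda/\rho$ is therefore reached with probability $O(1/\Lambda)$. Since $p\Lambda/\rho=1/\Lambda$, the total cost is $O(N/\Lambda)$ and the calibrations fail with total probability $O(1/\Lambda)$. □

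LEMMA 4.4. *Step 4 adds at most $600r'+O(N/\Lambda)$ frequencies to $S$, where $r'$ is the number of elements of $R$ that it adds. Afterwards $\mathbf E[\mathbf 1_{S^c}H^2]\le\theta/8$.*

*Proof.* After Step 4 every frequency outside $S$ is quiet, so the second claim follows from the test $\mathbf 1_{\rm quiet}y^2$.

By (4.3), the bound on $\|\mu\|$ and Markov's inequality, at most $(8\Lambda^{-2}+16\sqrt\kappa)N$ frequencies are not regular. It remains to count the new ones, and we may assume there are at least $N/\Lambda$ of them.

By calibration and (4.5), the average of $P(H)^2$ over new frequencies is at least $0.8$, and that of $P(H)^4$ is at most $83$. By the Paley–Zygmund inequality, at least a $1/600$ fraction of them have $P(H)^2\ge0.4$.

At most $N/\Lambda^2$ of these have $|H|>\Lambda$. For the others, $H(\alpha)$ is at distance at least $\Lambda^{-6}$ from both roots $y_\alpha^\pm$, because $|P_\alpha'|=O(\Lambda^5)$ on $[-2\Lambda,2\Lambda]$. By (4.2), at most $N/\Lambda^2$ such frequencies lie outside $R$. □

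The next lemma adapts the elliptical potential argument from linear bandits [LS20, Exercise 19.3]. The high threshold in Step 5 avoids the usual logarithmic loss.

LEMMA 4.5. *At all times $|Q|\le2|S|$.*

*Proof.* Let $\Phi=\log\det(I+A/\theta)/\log(1+1/\theta)$, so that $0\le\Phi\le|S|$. Each query in Step 5 multiplies the determinant by $1+a_x^\top Wa_x>1+\theta^{-1/2}$. It therefore raises $\Phi$ by at least $1/2$. It suffices to show that nothing lowers $\Phi$.

The determinant is unchanged if $A$ is replaced by the Gram matrix $(a_x^\top a_y)_{x,y\in Q}$. Enlarging $S$ adds a positive semidefinite matrix to this Gram matrix, so $\Phi$ does not decrease.

Between rounds $t=\ln(1+1/\theta)$ increases. An eigenvalue $\lambda$ contributes $\ln(1-\lambda+\lambda e^t)/t$ to $\Phi$. This is nondecreasing in $t$, since the numerator is convex and vanishes at $0$. □

LEMMA 4.6. *Except with probability $O(1/\Lambda)$, Step 6 leaves at most $M/4$ errors.*

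*Proof.* Put $z=\sum_xu(x)a_x$ and $\nu(x)=u(x)-a_x^\top z$. Lemma 4.4 says that $|\nu|_2^2\le\theta/8$. We have
$$z'-z=W\sum_{x\in Q}\nu(x)a_x+\theta W\sum_x(u'(x)-u(x))a_x.$$
The operator norm of $WAW$ is at most $1/(4\theta)$, so the first term has squared length at most $1/32$.

After Step 5, $a_x^\top Wa_x\le\theta^{-1/2}$ for every $x$; for $x\in Q$ it is at most 1. Hence $|\theta Wa_x|_2^2\le\theta a_x^\top Wa_x\le\sqrt\theta$. The second term thus has expected squared length at most $\Lambda\sqrt\theta=1/\Lambda$.

So with probability $1-O(1/\Lambda)$ we have $\sum_x(u(x)-a_x^\top z')^2=|\nu|_2^2+|z-z'|_2^2\le1/16$. Each error of the new hypothesis contributes at least $1/(4M)$ to this sum. □

*Proof of Theorem 4.1.* Lemma 4.6 maintains the bound on the number of errors. Each element of $R$ enters $S$ at most once, and $\sum_i1/(i^2\Lambda_0)=O(1/\Lambda_0)$. By Lemmas 4.4 and 4.5, Step 5 costs $O(r+N/\Lambda_0)$ over all rounds. The other steps cost $O(N/\Lambda_0)$ in total, and the failure probabilities sum to $O(1/\Lambda_0)$. □

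## 5. Learning $s$-sparse functions.

Let $f$ be an $s$-sparse Boolean function on $\mathbb F_2^m$. We first show how knowledge of a few cosets yields a global hypothesis. The proof uses two standard devices from sparse recovery: locating frequencies by shifts, and iterated thresholding (see, e.g., [HIKP12, BD09]).

LEMMA 5.1. *Let $N=2^j=Ks$ with $4\le K\le s$, and let $t\ge1$ and $0<\eta\le1/2$. Let $v_1,\dots,v_j,e_1,\dots,e_t$ be independent and uniform, and put $e_0=0$. Let $\mathcal F$ be a fixed family of sets of size at most $2^ts$, one of which has $\mathrm{wt}(\mathcal L^c)\le\eta^2$. Given each $f_{e_i}$ with at most $M$ errors, one can find a function $\eta$-close to $f$ using*
$$O\left(\frac{s(t+\log K)\log(1/\eta)}{\sqrt K}+\frac{\log|\mathcal F|+t(M+1)\log N}{\eta}\right)$$
*queries, with failure probability $O(K^{-1/2}+\eta)$.*

*Proof.* Suppose first that $\mathcal L$ and the exact functions $f_{e_i}$ are known. For each $\beta\in\mathrm{Spec}(f_0)$, look for $\alpha\in\mathcal L$ with $\pi(\alpha)=\beta$ and $\hat f_{e_i}(\beta)=\hat f_0(\beta)\chi_\alpha(e_i)$ for all $i$. If there is one, choose one and set $\hat w(\alpha)=\hat f_0(\beta)$. Set all other coefficients of $w$ to zero. Then $\|w\|_2\le1$.

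Call $\alpha\in\mathrm{Spec}(f)$ *bad* if its bucket contains another element of $\mathrm{Spec}(f)$, or another element of $\mathcal L$ whose character agrees with $\chi_\alpha$ on all $e_i$. The expected number of bad elements is at most $2s/K$. With probability $1-K^{-1/2}$ there are at most $2s/\sqrt K$.

By (2.1), $\hat w=\hat f$ on the part of $\mathcal L$ in buckets with no bad element. Hence the vector $h=(\hat f-\hat w)|_{\mathcal L}$ has at most $k=\lceil4s/\sqrt K\rceil$ nonzero entries.

We now maintain a $k$-sparse correction $z$ with spectrum in $\mathcal L$, initially zero. Let $E=\|f-w-z\|_2^2$. Estimate each coefficient of $f-w-z$ on $\mathcal L$ by the median of $\ell$ empirical means, each over $q=512k$ fresh uniform points. Here $\ell=O(t+\log K)$ is odd, $\ell\ge5$ and $2^\ell\ge|\mathcal L|/k$. Add the estimates to $\hat z$ and keep the $k$ largest entries, obtaining $\hat z'$.

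Put $a^2=16E/q$. By Chebyshev's inequality, each estimation error $\zeta_\alpha$ has $\Pr[|\zeta_\alpha|>y]\le(a/2y)^\ell$. Hence $\mathbf E[\zeta_\alpha^2\mathbf 1_{|\zeta_\alpha|>a}]\le2^{1-\ell}a^2$. Since $\hat z'$ is a best $k$-sparse approximation to $h+\zeta$,
$$\mathbf E|\hat z'-h|_2^2\le4\,\mathbf E\max_{|J|\le2k}\sum_{\alpha\in J}\zeta_\alpha^2\le16ka^2=E/2.$$
So the next value of $E$ has expectation at most $E/2+\eta^2$. After $O(\log(1/\eta))$ iterations its expectation is at most $3\eta^2$. Then $\mathrm{sgn}(w+z)$ is $\eta/4$-close to $f$, except with probability $O(\eta)$.

Finally, run this procedure with the same sample points for every $\mathcal L\in\mathcal F$ and every way of changing at most $M$ entries in each given table. This gives at most $|\mathcal F|(N+1)^{M(t+1)}$ hypotheses. Select the best on a fresh sample whose size is the second term in the query bound. By a Chernoff bound it is $\eta$-close to $f$, except with probability $1/N$. □

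*Proof of Theorem 1.2.* By adding dummy variables we may assume that $m$ exceeds any fixed constant. We may also assume $s\ge2^{C\log^2m}$, since otherwise the claim is trivial.

The learner alternates Theorem 4.1 and Lemma 5.1. Stage $j$ uses uniform vectors $v_1,\dots,v_j$, with $N=2^j$ and $K=N/s$. The first stage has $K_0\le K<2K_0$ for a large constant $K_0$. The last stage is the first one with $K\ge m^4$. Every stage after the first starts with

- a table for $f_0$ with at most $M_j$ errors, and
- a global hypothesis within distance $K^{-2D-1}$ of $f$.

In each stage but the last, put $\eta=(2K)^{-2D-1}$. Take $\mathcal F$ from Theorem 3.2 with $\delta=\eta^2$, so that $t=O(\log K)$ suffices in Lemma 5.1.

> **Algorithm Learn (one stage)**
>
> 1. Draw fresh uniform $e_1,\dots,e_t$.
> 2. In the first stage, query $f_0,f_{e_1},\dots,f_{e_t}$ completely. In later stages, apply Theorem 4.1 to each $f_{e_i}$ with $\Lambda_0=K^2$, $r=s/\sqrt K$ and $M_0=M_j$. Start from the restriction of the global hypothesis, and let $c$ be the Fourier magnitudes of the table for $f_0$.
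> 3. Apply Lemma 5.1 to obtain a new global hypothesis.
> 4. Put $v_{j+1}=e_1$. The tables for $f_0$ and $f_{e_1}$ together form the next table for $f_0$.

We check that Theorem 4.1 applies. Let $R$ be the set of buckets containing at least two elements of $\mathrm{Spec}(f)$. Then $|R|\le r$ except with probability $K^{-1/2}$. Outside $R$ we have $|\hat f_{e_i}|=|\hat f_0|$ by (2.1), so Parseval's identity gives the condition on $c$. Since $e_i$ is fresh, the restricted hypothesis has error at most $K^{-2D}$ except with probability $1/K$.

Step 2 therefore gives tables with at most $M=(M_j+1)(K^2\log N)^D$ errors (none in the first stage), and $M_{j+1}\le2M$. There are $O(\log m)$ stages and $K\le2m^4$. Hence $M\le2^{O(\log^2m)}$ throughout.

The first stage costs $O(s)$ queries. By our assumption on $s$, each intermediate stage costs $O(sK^{-1/2}\log^2K)$. Each of these stages fails with probability $O(K^{-1/2})$. As $K$ doubles, the costs sum to $O(s)$ and the failure probabilities to $O(K_0^{-1/2})$.

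In the last stage take $\mathcal F=\{\mathbb F_2^m\}$, $t=m$ and $\eta=m^2M/s$. Since $\sqrt K\ge m^2$ and $\log s\le m$, Steps 2 and 3 cost $O(s)$. They fail with probability $O(m^{-2}+\eta)$. The resulting error is $\eta=2^{O(\log^2m)}/s$. □

## 6. Testing $s$-sparsity.

Now $f:\mathbb F_2^n\to\{-1,1\}$ is arbitrary. A sparse function close to one restriction of $f$ may rely on linear relations created by the hashing. We therefore check it against further cosets. For Boolean $g,h$ on $\mathbb F_2^m$, put $d_g(h)=\min_{\sigma\in\mathcal C_g}\mathrm{dist}(h,g^\sigma)$.

Let
$$\bar s=\max\big(s,\lceil\epsilon^{-1}2^{C(\log\log(4/\epsilon))^4}\rceil\big),\qquad m=\lceil5\log\bar s\rceil.$$
The learner is always run with sparsity parameter $\bar s$. Let $\delta_1\ge1/\bar s$ be its error bound on $m$ variables. Let $t$ be a sufficiently large constant multiple of $\delta_1\bar sm^2$, rounded up. Let $\delta\ge1/\bar s$ be its error bound on $m+t$ variables. Then $\delta\le2^{O((\log\log\bar s)^4)}/\bar s$.

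> **Algorithm Test-Sparsity**
>
> 1. Draw uniform $v_1,\dots,v_m$ and run the learner on $f_0$. Let $\mathcal G$ be the set of $s$-sparse Boolean functions within $\delta_1$ of its output.
> 2. Draw uniform $e_0,\dots,e_t$ and put $e(z)=e_0+\sum_iz_ie_i$. Run the learner on $F(x,z)=f_{e(z)}(x)$, obtaining $F'$.
> 3. Compare $F$ and $F'$ at $O(1/\delta)$ random points. Reject if they disagree on more than a $2\delta$ fraction.
> 4. Accept if and only if some $g\in\mathcal G$ has $\mathbf E_z\,d_g(F'(\cdot,z))\le\delta$.

We also reject if the learner gives no output. The algorithm makes $O(\bar s)$ queries, so Theorem 1.1 follows from the next two lemmas. We begin with completeness.

LEMMA 6.1. *If $f$ is $s$-sparse, the test accepts with probability at least $0.9$.*

*Proof.* Except with probability $s^42^{-m}\le0.01$, no nonzero sum of four elements of $\mathrm{Spec}(f)$, with repetition allowed, lies in $\ker\pi$. Then $\pi$ is injective on $\mathrm{Spec}(f)$ and creates no new relation $\beta_1+\beta_2=\beta_3+\beta_4$. By (2.1), $d_{f_0}(f_e)=0$ for every $e$.

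Both $f_0$ and $F$ are $s$-sparse, so both runs of the learner succeed with probability at least $0.98$. In that case Step 3 passes with probability $0.99$, and $g=f_0$ satisfies Step 4. □

LEMMA 6.2. *If the test accepts with probability greater than $0.1$, then $f$ is at distance less than $\epsilon$ from an $s$-sparse Boolean function.*

*Proof.* We exclude three events of probability at most $0.01$ each. The first is that Step 3 passes although $\mathrm{dist}(F,F')>4\delta$.

The second is that some $g\in\mathcal G$ has $\mathbf E_e\,d_g(f_e)>\mathbf E_z\,d_g(f_{e(z)})+\delta$. The points $e(z)$ are uniform, pairwise independent, and independent of Step 1. By Chebyshev's inequality and Lemma 3.1, this event has probability at most $|\mathcal G|2^{-t}\delta^{-2}\le0.01$.

For the third, let $\alpha(\beta)$ maximize $|\hat f|$ in bucket $\beta$, and put $c_\beta=\hat f(\alpha(\beta))$. For an empty bucket set both to zero. Let $\rho_\beta$ be the remaining weight in the bucket. Then
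$$\sum_\beta\rho_\beta^2\le\sum_{\alpha\ne\alpha',\ \pi(\alpha)=\pi(\alpha')}\hat f(\alpha)^2\hat f(\alpha')^2,$$
and the right side has expectation at most $2^{-m}$. We exclude the event that it exceeds $100\cdot2^{-m}$. Any $s$ buckets then have $\sum\rho_\beta\le10\sqrt{s2^{-m}}\le\delta$.

Fix an accepting run that avoids all three events, and let $g$ be its witness, with spectrum $T$. There are $\sigma(e)\in\mathcal C_g$ such that
$$\mathbf E_e\,\mathrm{dist}(f_e,g^{\sigma(e)})\le6\delta.\tag{6.1}$$
By (2.1), $\mathbf E_e(\hat f_e(\beta)-c_\beta\chi_{\alpha(\beta)}(e))^2=\rho_\beta$. Together with (6.1) this gives
$$\mathbf E_e\sum_{\beta\in T}\big((-1)^{\sigma(e)_\beta}\hat g(\beta)-c_\beta\chi_{\alpha(\beta)}(e)\big)^2\le50\delta.$$

Define $\lambda(e)_\beta=\langle\alpha(\beta),e\rangle$, and let $y\in\mathbb F_2^T$ indicate the $\beta$ with $c_\beta\hat g(\beta)<0$. Whenever $\sigma(e)_\beta\ne\lambda(e)_\beta+y_\beta$, the corresponding summand is at least $\hat g(\beta)^2$. Thus
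$$\mathbf E_e\|\sigma(e)+\lambda(e)+y\|_g\le50\delta.$$
Comparing $\lambda(e)$ with $\sigma(e')+\sigma(e+e')$ for random $e'$ shows that every $\lambda(e)$ is within $100\delta$ of $\mathcal C_g$. It follows that $y$ is within $150\delta$ of some $\sigma_0\in\mathcal C_g$. Let $\tau$ be the linear map given by Lemma 3.4. By (6.1), the triangle inequality and the choice of $\bar s$,
$$\Pr_{e,x}\big[f(e+Vx)\ne g^{\sigma_0+\tau(e)}(x)\big]=O(\delta^2\bar sm^3)\le2^{O((\log\log\bar s)^4)}/\bar s<\epsilon.$$

Fix an $x$ for which the probability over $e$ is below $\epsilon$, and put $G(e)=g^{\sigma_0+\tau(e)}(x)$. This function is Boolean because $\sigma_0+\tau(e)\in\mathcal C_g$. It is a linear combination of at most $s$ characters because $\tau$ is linear. Its translate $G(\cdot+Vx)$ is the required function. □

## 7. Lower bounds.

### 7.1. A linear lower bound.

*Proof of Theorem 1.3(1).* Let $N=4^k$, and let $h(x,y)=(-1)^{\langle x,y\rangle}$ on $\mathbb F_2^k\times\mathbb F_2^k$. Then $|\tilde h|\equiv\sqrt N$ and $\tilde h(0)=\sqrt N$. Put $t=\lfloor c'N/\log N\rfloor$ for a small constant $c'$, and let $t'=t+\sqrt N/2$ and $d=\lfloor\sqrt t\rfloor$.

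Form $f$ by flipping $h$ on $t$ random points of $h^{-1}(-1)$ and on a random subset of $h^{-1}(1)$. That subset has size $t'$ in the yes case and $t'+d$ in the no case.

In the yes case $\tilde f(0)=0$, so $f$ is $(N-1)$-sparse. In the no case $\tilde f(0)=-2d$. For $\alpha\ne0$, the difference $\tilde f(\alpha)-\tilde h(\alpha)$ has mean $O(t/\sqrt N)$. By Hoeffding's inequality for sampling without replacement, its magnitude exceeds $\sqrt N/2$ with probability at most $N^{-2}$. So with probability $1-o(1)$, every $|\tilde f(\alpha)|$ is at least $2d$. Making a coefficient vanish then takes $d$ changes, and $d/N=\Omega(1/\sqrt{s\log s})$.

Fix a deterministic algorithm making $q\le N/100$ distinct queries. Queries in $h^{-1}(-1)$ have the same conditional law in both cases. Suppose that $y$ flips have been seen in $h^{-1}(1)$ and that $n'\ge N/3$ of its points are unqueried. The next query there is a flip with probability $(t'-y)/n'$ in the yes case and $(t'+d-y)/n'$ in the no case. The relative entropy between these is $O(d^2/(N(t'+d-y)))$.

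In the yes case, $y\le t'/2$ throughout, except with probability $O(1/t)$, by Chebyshev's inequality. So each query contributes $O(1/N)$ in expectation. By Pinsker's inequality the transcripts are at statistical distance $O(\sqrt{q/N})$. Hence $q=\Omega(N)$. □

### 7.2. A superlinear lower bound.

We reduce from communication complexity, in the spirit of [BBM12], using the following result of Li, Sun, Wang and Woodruff [LSWW14] (see also [SS24, Theorem 1.1]).

THEOREM 7.1 ([LSWW14]). *Suppose Alice holds $X\in\mathbb F_2^{k\times k}$ and Bob holds $Y\in\mathbb F_2^{k\times k}$. A bounded-error public-coin protocol that distinguishes $\mathrm{rank}(X+Y)=k$ from $\mathrm{rank}(X+Y)=k-1$ needs $\Omega(k^2)$ bits.*

Matrix rank also underlies the reduction in [GMR26]. Pairs of subspaces appear in the nonadaptive one-sided lower bound of [HR16] for testing Booleanity. Our gain comes from simulating about $2^k$ adaptive queries with $O(k)$ bits.

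*Proof of Theorem 1.3(2).* The players apply a shared random invertible linear map to the graphs of $X$ and $Y$. They obtain $k$-dimensional subspaces $A_0,A_1\le\mathbb F_2^{2k}$, uniformly distributed subject to the value of $I=|A_0\cap A_1|\in\{1,2\}$. Define $f(b,x)=-1$ if $x\in A_b$, and $f(b,x)=1$ otherwise.

The indicator of $f^{-1}(-1)$ has Fourier coefficient
$$2^{-k-1}\big(\mathbf 1[\alpha\in A_0^\perp]+(-1)^a\mathbf 1[\alpha\in A_1^\perp]\big)$$
at $(a,\alpha)$. Since $|A_0^\perp\cap A_1^\perp|=I$, the sparsity of $f$ is $2^{k+2}-3I$ for $k\ge2$. This is $s$ if $I=2$ and $s+3$ if $I=1$. By the uncertainty principle, a nonzero function with at most $2s+3$ nonzero coefficients is nonzero on at least a $1/(2s+3)$ fraction of inputs. So when $I=1$, $f$ is $1/(3s)$-far from every $s$-sparse function.

The players simulate a $q$-query tester with shared coins. They keep commonly known subspaces $B_b\le A_b$, initially zero, and predict that $f(b,x)=-1$ exactly when $x\in B_b$. Each runs the tester on the predicted answers and announces the first query, if any, at which his or her own subspace contradicts the prediction. Call the earlier announcement a *surprise*. Both players correct that answer, add its point to $B_b$, and continue. The simulation is exact and costs $O(\log q)$ bits per exchange. They abort at the $h$th surprise, where $h=\lceil6q/2^k\rceil+10$.

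To bound the probability of aborting, suppose first that $A_0$ and $A_1$ are independent and uniform. Given the coins, the positions of the first $h$ surprises determine their query points. The surprise points for each $A_b$ are linearly independent, and $\ell$ given independent vectors lie in $A_b$ with probability at most $2^{-k\ell}$. So the probability of $h$ surprises is at most $\binom qh2^{-kh}\le2^{-10}$.

There are at most $4\cdot2^{k^2}$ subspaces of dimension $k$. Of these, $2^{k^2}$ meet a given one trivially and $(2^k-1)^22^{(k-1)^2}$ meet it in a line. Thus each value of $I$ has probability at least $1/8$. Conditioned on either value, the players abort with probability at most $2^{-7}$.

Theorem 7.1 now gives $(q/2^k+1)\log q=\Omega(k^2)$. Hence $q=\Omega(k2^k)=\Omega(s\log s)$. □

## REFERENCES

[BBM12] E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 2012.

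[BD09] T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.

[BLR93] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.*, 1993.

[CP11] E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory*, 2011.

[DMM09] D. Donoho, A. Maleki, and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 2009.

[FGKP06] V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami. New results for learning noisy parities and halfspaces. In *Proc. FOCS*, 2006.

[GMR26] A. Ghosh, S. Maitra, and M. Roy. Testing Fourier sparsity via implicit sensing. In *Proc. ICLR*, 2026.

[GOS+11] P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM J. Comput.*, 2011.

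[GR25] A. Ghosh and M. Roy. Price of parsimony: Complexity of Fourier sparsity testing. In *Proc. NeurIPS*, 2025.

[HIKP12] H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. In *Proc. STOC*, 2012.

[HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proc. ICML*, 2018.

[HR16] I. Haviv and O. Regev. The list-decoding size of Fourier-sparse Boolean functions. *ACM Trans. Comput. Theory*, 2016.

[LS20] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[LSWW14] Y. Li, X. Sun, C. Wang, and D. Woodruff. On the communication complexity of linear algebraic problems in the message passing model. In *Proc. DISC*, 2014.

[SS24] A. Sherstov and A. Storozhenko. The communication complexity of approximating matrix rank. arXiv:2410.20094, 2024.

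[TTV09] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. CCC*, 2009.

[Ye26] Z. Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648, 2026.

[YZ19] G. Yaroslavtsev and S. Zhou. Fast Fourier sparsity testing. arXiv:1910.05686, 2019.
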